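# A short proof that the random projection tree regressor adapts to intrinsic dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kpotufe and Dasgupta [KD12] proved that a regressor built on a random projection tree has excess risk of roughly $n^{-2/(2+k)}$, where $k=O(d\log d)$ and $d$ is the doubling dimension of the input space.

We give a shorter, self-contained proof for the same algorithm and both of its stopping rules. It needs no VC theory, no auxiliary partition by balls, and no earlier result on random projection trees. It also gives $k=O(d)$.

*Keywords:* nonparametric regression, doubling dimension, random projection tree, sample compression

## 1. Introduction

How many samples does a tree need in order to learn a Lipschitz function whose inputs have many coordinates but few degrees of freedom? The main theorem of [KD12] says that, if the tree splits along random hyperplanes, the answer does not involve the number of coordinates. Two things must be shown: that the tree quickly shrinks the diameter of the data in its cells, and that this leads to low risk. We give a direct argument for each.

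### 1.1. Intrinsic dimension and cell size

For the first task, [KD12] imports a lemma of Dasgupta and Freund [DF08] on separating pairs of small balls. That lemma rests in turn on tail bounds for the projections of the balls, of their centers, and of the median.

We instead study one function, $F(z)=\sum_i|g_i\cdot z-t_i|$, where $g_i\cdot z=t_i$ are the random hyperplanes. It is affine on every cell, while its expectation is strongly convex between data points. In low doubling dimension $F$ stays close to its expectation, so a cell cannot hold two distant data points.

### 1.2. Regression on data-dependent cells

The second task is awkward because the cells depend on the sample and can be much wider than the data they hold. In [KD12], each cell is cut in two by a ball from a multiscale cover. A relative VC bound controls the masses of the pieces, and heavy and light pieces are treated separately.

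We instead push each wall of a cell outward until it meets a data point. The enlarged cell holds the same data as before, and it is determined by a few sample points that lie *outside* it. Once we condition on those points, it is a fixed set. So it is enough to analyze an average over one fixed set.

### 1.3. Related work

The regression theorem first appeared in [Kpo09], with essentially the proof in [KD12]. Earlier work on data-dependent partitions, such as [Nob96], also relies on combinatorial complexity bounds. The pairs-of-balls method of [DF08] was developed further by Dhesi and Kar [DK10], and recently applied to axis-parallel cuts by Guha [Guh26].

Our geometric argument adapts the curvature argument of Plan and Vershynin [PV14, Section 3], who use midpoints to bound the cells that hyperplanes through the origin cut from a subset of the sphere. Here the curvature comes from the random offsets. Dirksen and Mendelson [DM21] prove much finer tessellation bounds for uniform offsets, and Jung et al. [JMPS21] study a related piecewise linear function. Our offsets are centered at a median that depends on the direction, and we prove what we need directly. Chaining is due to Dudley [Dud67], and was applied to doubling sets by Indyk and Naor [IN07].

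Conditioning on the points that define a set is the idea behind sample compression [LW86] and statistically equivalent blocks (see [DGL96]). Lemma 4 below consists of a Chernoff bound and a simple form of Hoeffding's inequality for vectors (see [Pin94]).

## 2. Detailed overview of results

The setting and algorithm are those of [KD12]. As there, $\log$ has base two and $\ln$ is the natural logarithm. The inputs lie in $\mathcal X\subset\mathbb R^D$ and the responses in $\mathcal Y\subset\mathbb R^{D'}$. These sets are contained in closed Euclidean balls of diameters $\Delta_{\mathcal X}$ and $\Delta_{\mathcal Y}$.

### 2.1. Doubling dimension

**Definition 1.** *A set $S\subset\mathbb R^D$ has doubling dimension at most $d$ if its intersection with any ball can be covered by at most $2^d$ balls of half the radius.*

This property passes to subsets, and any set of at most $n$ points has it with $d=\log n$. We take $d\ge1$, since a bounded set of smaller dimension has at most one point.

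### 2.2. Statistical setup

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$. Let $\mu$ be the law of $X$ and $\mu_n$ its empirical version. The function $f(x)=\mathbb E[Y\mid X=x]$ is $\lambda$-Lipschitz. An estimate $g$ has risk $R(g)=\mathbb E\|Y-g(X)\|^2$ and excess risk
$$\|g-f\|^2=\int\|g(x)-f(x)\|^2\,\mu(dx)=R(g)-R(f).$$
For a partition $\mathcal A$, the estimate $f_{n,\mathcal A}$ equals, on each cell, the average of the responses in that cell.

Fix $0<\delta<1$ and put
$$\alpha(n)=(\log^2n)\log\log(n/\delta)+\log(1/\delta),\qquad \epsilon=\alpha(n)/n.$$
We take $n\ge3$, so that the iterated logarithms are positive and $\alpha(n)>1$.

### 2.3. Data diameters

Let $\Delta_n(A)$ be the diameter of the data in $A$. For a collection $\mathcal A$ of disjoint cells, put
$$\Delta_n^2(\mathcal A)=\frac{\sum_{A\in\mathcal A}\mu_n(A)\Delta_n^2(A)}{\sum_{A\in\mathcal A}\mu_n(A)}.$$

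### 2.4. Building the tree

The subroutine `coreRPtree`, specified in Section 5.1, replaces a cell $A$ by a binary subtree whose collection of leaves $\mathcal L$ satisfies $\Delta_n(\mathcal L)\le\Delta_n(A)/2$. It splits along hyperplanes with random normals, and only when both sides receive data. It leaves $A$ unsplit exactly when $\Delta_n(A)=0$.

The algorithm starts from $\mathcal A^0=\{\mathbb R^D\}$ and obtains $\mathcal A^i$ by calling `coreRPtree` on every cell of $\mathcal A^{i-1}$. Let $\ell_i$ be the largest depth of a cell of $\mathcal A^i$. The output is $f_n=f_{n,\mathcal A^*}$, where $\mathcal A^*$ is chosen in one of two ways.

1. *Cross-validation.* Stop at the first $i\ge1$ with $\Delta_n(\mathcal A^i)=0$ or $\ell_i\ge2\log n$. Among $\mathcal A^0,\dots,\mathcal A^i$, choose the partition whose estimate has the least empirical risk $R'_n$ on an independent sample of size $n$.
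2. *Automatic stopping.* Stop at the first $i\ge1$ with $\Delta_n^2(\mathcal A^i)\le\epsilon\,2^{\ell_i}\Delta_n^2(\mathcal A^0)$. Choose whichever of $\mathcal A^{i-1},\mathcal A^i$ has the smaller value of $\operatorname{cost}(\mathcal A)=\epsilon|\mathcal A|+\Delta_n^2(\mathcal A)$.

### 2.5. Main result

**Definition 2.** *The diameter decrease rate $k>0$ is attained if no call to `coreRPtree` returns a subtree of depth greater than $k$.*

**Theorem 3.** *There are absolute constants $C,C'$ with the following property. Let $\mathcal X$ have doubling dimension at most $d$. Then, with probability at least $1-\delta$:*

*(a) A diameter decrease rate $k$ with $d\le k\le C'd$ is attained.*

*(b) Under automatic stopping, for every attained rate $k$,*
$$\|f_n-f\|^2\le C(\Delta_{\mathcal Y}^2+\lambda^2)(\Delta_{\mathcal X}^2+1)\left(\frac{\alpha(n)}n\right)^{2/(2+k)}.$$

*(c) Under cross-validation, if $n\ge(\lambda\Delta_{\mathcal X}/\Delta_{\mathcal Y})^2$, then for every attained rate $k$,*
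$$\|f_n-f\|^2\le C(\lambda\Delta_{\mathcal X})^{2k/(2+k)}\left(\frac{\Delta_{\mathcal Y}^2\,\alpha(n)}n\right)^{2/(2+k)}+2\Delta_{\mathcal Y}^2\sqrt{\frac{\log\log n+\log(8/\delta)}{2n}}.$$

This is Theorem 9 of [KD12], with $d$ in place of $d\log d$ in (a) and without the hypothesis $n\ge\alpha(n)$ in (c).

Section 3 bounds the risk of each partition, Section 4 deduces (b) and (c), and Section 5 proves (a). The exceptional events are those of Lemma 6, Lemma 7 and Corollary 11(i). Their probabilities total at most $\delta/15+3\delta/5+\delta/3=\delta$.

Rescaling the responses does not change $\mathcal A^*$, and it multiplies both sides of (b) and (c) by the same factor. **We therefore assume $\Delta_{\mathcal Y}=1$.** Responses, their averages, and values of $f$ are then all within distance $1$ of one another. In particular, every excess risk below is at most $1$.

We use two textbook facts [BLM13, Chapter 2].

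- *Hoeffding's lemma.* If $\xi$ has mean zero and lies in an interval of length $l$, then $\mathbb Ee^{\theta\xi}\le e^{\theta^2l^2/8}$ for all real $\theta$.
- *The maximal inequality.* If $\mathbb Ee^{\theta\xi_i}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$ and $i=1,\dots,K$, then $\mathbb E\max_i|\xi_i|\le\sigma\sqrt{2\ln(2K)}$.

## 3. Risk bound for $f_{n,\mathcal A}$

### 3.1. Averaging over a fixed set

**Lemma 4** (Deviations).

*(i) If $h_1,\dots,h_m\in[0,1]$ are i.i.d. with mean $p$, then $mp\le2\sum_ih_i+2\beta$ with probability at least $1-e^{-\beta}$.*

*(ii) If $Y_1,\dots,Y_m$ are independent and lie in a ball of diameter $1$, then $\mathbb E\exp\big(\frac1m\|\sum_i(Y_i-\mathbb EY_i)\|^2\big)\le4$.*

*Proof.* (i) Since $e^{-h}\le1-h/2$ on $[0,1]$, we have $\mathbb E\exp(mp/2-\sum_ih_i)\le1$. Apply Markov's inequality.

(ii) Let $s_j=\sum_{i\le j}(Y_i-\mathbb EY_i)$, so that $\|s_j\|^2\le\|s_{j-1}\|^2+2s_{j-1}\cdot(Y_j-\mathbb EY_j)+1$. The numbers $\theta_j=2/(m+j)$ satisfy $\theta_j+\theta_j^2/2\le\theta_{j-1}$. Hoeffding's lemma, applied conditionally on $s_{j-1}$, gives
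$$\mathbb Ee^{\theta_j\|s_j\|^2}\le e^{\theta_j}\,\mathbb Ee^{(\theta_j+\theta_j^2/2)\|s_{j-1}\|^2}\le e^{\theta_j}\,\mathbb Ee^{\theta_{j-1}\|s_{j-1}\|^2}.$$
Iterate, and use $\theta_m=1/m$ and $\theta_1+\dots+\theta_m\le2\ln2$. □

**Lemma 5** (One set). *Fix a measurable set $B$ and $\beta\ge1$, and draw $m$ independent copies of $(X,Y)$. Let $N$ be the number of inputs in $B$, $\rho$ their diameter, and $\bar Y_B$ their average response. With probability at least $1-(m+5)e^{-\beta}$, either $N=0$ or*
$$m\int_B\|\bar Y_B-f\|^2d\mu\le12N\lambda^2\rho^2+18\beta.$$

*Proof.* Let $\bar f_B$ be the average of $f$ over the inputs in $B$. We make three uses of Lemma 4:

- part (i) for the function $\mathbf 1_B$;
- for each $j$, part (i) for the function $\mathbf 1_B\|f-f(X_j)\|^2$ on the other $m-1$ inputs, conditionally on $X_j$;
- part (ii) and Markov's inequality for the responses in $B$, conditionally on all inputs.

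Outside an event of probability $(1+m+4)e^{-\beta}$, these show that whenever $X_j\in B$,
$$m\mu(B)\le2N+2\beta,\qquad m\int_B\|f-f(X_j)\|^2d\mu\le2N\lambda^2\rho^2+3\beta,\qquad\|\bar Y_B-\bar f_B\|^2\le\frac\beta N.$$
The middle bound uses the Lipschitz condition, and the fact that replacing $m-1$ by $m$ costs at most $1\le\beta$.

Fix such a $j$. Since $\|\bar f_B-f(X_j)\|\le\lambda\rho$, the quantity $\|\bar Y_B-f(X_j)\|^2$ is at most $2\lambda^2\rho^2+2\beta/N$. It is also at most $1$. Hence
$$m\mu(B)\|\bar Y_B-f(X_j)\|^2\le2N(2\lambda^2\rho^2+2\beta/N)+2\beta=4N\lambda^2\rho^2+6\beta.$$
To finish, integrate $\|\bar Y_B-f\|^2\le2\|\bar Y_B-f(X_j)\|^2+2\|f-f(X_j)\|^2$ over $B$. □

### 3.2. From a fixed set to the cells of the tree

**Lemma 6** (Risk of a partition). *There is an absolute constant $C_1$ such that, with probability at least $1-\delta/15$, every partition $\mathcal A^i$ generated with $\ell_i\le2\log n$ satisfies*
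$$\|f_{n,\mathcal A^i}-f\|^2\le C_1\left(\epsilon|\mathcal A^i|+\lambda^2\Delta_n^2(\mathcal A^i)\right).$$

*Proof.* Let the algorithm read its directions from an i.i.d. sequence $v_1,v_2,\dots$ independent of the data. By Corollary 11(ii), except with probability $\delta/30$, it reads at most $Q$ of them, where $Q$ is nonrandom and $\log Q=O(\log n+\log\log(n/\delta))$.

Let $L=\lfloor2\log n\rfloor$. A *description* is a list of at most $L$ triples $(\sigma,q,j)$ with $\sigma=\pm1$, $q\le Q$ and $j\le n$. It describes the set
$$B=\bigcap_{(\sigma,q,j)}\{x:\ \sigma v_q\cdot x<\sigma v_q\cdot X_j\}.$$
There are at most $(2Qn+1)^L$ descriptions. Put
$$\beta=\ln\frac{30(n+5)(2Qn+1)^L}{\delta}=O(\alpha(n)).$$

Fix a description, and condition on the directions and on the points $X_j$ that it names. Then $B$ is fixed, none of the named points lies in $B$, and the remaining $m\ge n-L$ pairs are i.i.d. Apply Lemma 5 to these pairs and take a union bound over descriptions. Except with probability $\delta/30$, every described set that contains data satisfies
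$$n\int_B\|\bar Y_B-f\|^2d\mu\le12\lambda^2\,n\mu_n(B)\Delta_n^2(B)+18\beta+L.\tag{1}$$
The term $L$ pays for replacing $m$ by $n$.

Now take a cell $A\in\mathcal A^i$. It is an intersection of at most $L$ halfspaces, each of the form $H=\{u\cdot x\le t\}$ or $H=\{u\cdot x<t\}$ with $u=\pm v_q$. Each $H$ excludes some data point, because both sides of a split receive data. Choose the excluded point $X_j$ with the least value of $u\cdot X_j$, and replace $H$ by $\{u\cdot x<u\cdot X_j\}$. The new halfspace contains $H$ and holds no new data point.

Thus $A$ lies in a described set $B$ that holds exactly the same data. So (1) holds with $A$ in place of $B$. Sum over $A\in\mathcal A^i$ and divide by $n$. □

## 4. Risk of the final regressor

Let $k$ be any attained rate. The construction gives
$$\Delta_n(\mathcal A^i)\le2^{-i}\Delta_n(\mathcal A^0)\le2^{-i}\Delta_{\mathcal X},\qquad|\mathcal A^i|\le2^{\ell_i},\qquad\ell_i\le\ell_{i-1}+k\le ki.\tag{2}$$
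For each stopping option, it remains to balance the two terms in Lemma 6.

### 4.1. Risk bound under cross-validation

Write $f^i=f_{n,\mathcal A^i}$. Thus $f^0$ is the mean $\bar Y$ of all the training responses. Put
$$W=\|\bar Y-\mathbb EY\|^2,\qquad U=\log\log n+\log(8/\delta),\qquad V=\sqrt{2U/n}.$$
The last term in (c) is $V$. We show that it pays both for validation and for $W$. The latter matters when $f$ is nearly constant, a case excluded by an additional hypothesis in Lemmas 17 and 18 of [KD12].

**Lemma 7** (Validation). *If $V\le1$, then with probability at least $1-3\delta/5$,*
$$\|f_n-f\|^2\le\min_i\|f^i-f\|^2-W+V.$$

*Proof.* If $\Delta_n(\mathcal A^i)>0$, some branch was split at every stage, so $\ell_i\ge i$. Hence there are at most $2\log n+2$ candidates. This is at most $3\log n$, because $n\ge2U>6$.

Condition on the training sample and the tree. Let $f^\circ$ be a candidate of least true risk, and set
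$$\Gamma=R(f_n)-R(f^\circ),\qquad G_i=R(f^i)-R(f^\circ)-\big(R_n'(f^i)-R_n'(f^\circ)\big).$$
Since $f_n$ minimizes $R_n'$, we have $\Gamma\le\max_iG_i$. Each $G_i$ is an average of $n$ independent centered variables, each lying in an interval of length $2$. By Hoeffding's lemma, for $\theta\ge0$ the conditional expectation of $e^{\theta\Gamma}$ is at most $3(\log n)e^{\theta^2/(2n)}$.

Take $\theta=nV\le n$. The variable $W$ depends only on the training sample, and $\mathbb Ee^{\theta W}\le4$ by Lemma 4(ii). Therefore
$$\Pr(\Gamma+W>V)\le12(\log n)\,e^{\theta^2/(2n)-\theta V}=12(\log n)\,e^{-U}\le12e^{-3}\delta<3\delta/5,$$
where we used $U=3+\log((\log n)/\delta)\ge3+\ln((\log n)/\delta)$. □

**Lemma 8.** *Part (c) of Theorem 3 holds outside the exceptional events of Lemmas 6 and 7.*

*Proof.* If $V>1$ there is nothing to prove. Otherwise, let $\Phi=(\lambda\Delta_{\mathcal X})^{2k/(2+k)}\epsilon^{2/(2+k)}$. By Lemma 7, it suffices to find a candidate with excess risk at most $W+C\Phi$.

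*Case 1:* $\lambda^2\Delta_{\mathcal X}^2<\epsilon$. The root will do, since
$$\|f^0-f\|^2=W+\mathbb E\|f(X)-\mathbb Ef(X)\|^2\le W+\lambda^2\Delta_{\mathcal X}^2\le W+\Phi.$$

*Case 2:* $\lambda^2\Delta_{\mathcal X}^2\ge\epsilon$. Put $\zeta=(\epsilon/(\lambda\Delta_{\mathcal X})^2)^{1/(2+k)}\le1$, and take the last candidate $\mathcal A^i$ with $2^i\le1/\zeta$. By (2) and the hypothesis on $n$,
$$|\mathcal A^i|\le2^{\ell_i}\le\zeta^{-k}\le\lambda^2\Delta_{\mathcal X}^2/\epsilon<n^2.$$
If the algorithm stopped at $i$, then $\Delta_n(\mathcal A^i)=0$, because $\ell_i<2\log n$. If it did not, then $2^{i+1}>1/\zeta$. Either way, $\Delta_n(\mathcal A^i)\le2\zeta\Delta_{\mathcal X}$. Lemma 6 now gives
$$\|f^i-f\|^2\le C_1(\epsilon\zeta^{-k}+4\lambda^2\Delta_{\mathcal X}^2\zeta^2)=5C_1\Phi.\qquad\square$$

### 4.2. Risk bound under automatic stopping

**Lemma 9.** *Part (b) of Theorem 3 holds outside the exceptional event of Lemma 6.*

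*Proof.* Put $\zeta=\epsilon^{1/(2+k)}$, so that $\epsilon\zeta^{-k}=\zeta^2$. If $\zeta\ge1/2$, the excess risk is at most $1\le4\zeta^2$. So assume $\zeta<1/2$, which gives $2^k\le\zeta^{-k}\le1/\epsilon\le n$.

Suppose the algorithm stops at $i$. We claim that $2^{\ell_{i-1}}\le\zeta^{-k}$. This is clear for $i=1$. For $i>1$ the stopping test failed at $i-1$, so by (2),
$$\epsilon\,2^{\ell_{i-1}}<4^{-(i-1)}\le2^{-2\ell_{i-1}/k},$$
which rearranges to the claim. It follows that $\ell_i\le\ell_{i-1}+k\le2\log n$, so Lemma 6 applies to $\mathcal A^*$.

*Case 1:* $2^i\le1/\zeta$. Then $2^{\ell_i}\le\zeta^{-k}$, and the stopping test gives $\operatorname{cost}(\mathcal A^i)\le(1+\Delta_{\mathcal X}^2)\zeta^2$.

*Case 2:* $2^i>1/\zeta$. Then $\Delta_n(\mathcal A^{i-1})\le2\zeta\Delta_{\mathcal X}$, and the claim gives $\operatorname{cost}(\mathcal A^{i-1})\le(1+4\Delta_{\mathcal X}^2)\zeta^2$.

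In both cases,
$$\|f_n-f\|^2\le C_1(1+\lambda^2)\operatorname{cost}(\mathcal A^*)\le4C_1(1+\lambda^2)(1+\Delta_{\mathcal X}^2)\zeta^2.\qquad\square$$

## 5. The splitting procedure and its diameter decrease rate

### 5.1. The `coreRPtree` procedure

A call to `coreRPtree` on a cell $A_0$ makes $r=\lceil\log(3n/\delta)\rceil$ independent *runs* and keeps the shallowest resulting tree. A run, called `basicRPtree` in [KD12], starts with $\mathcal L=\{A_0\}$. It repeats the following *round* while $\Delta_n(\mathcal L)>\Delta_n(A_0)/2$.

1. *Noisy split.* Draw $v\sim\mathcal N(0,I_D/D)$ and an independent $\tau$ uniform on $[-1,1]\cdot6\Delta_n(A_0)/\sqrt D$. Let $t$ be $\tau$ plus the median of $v\cdot x$ over the data in $A_0$. Split every leaf according to whether $v\cdot x\le t$.
2. *Median split.* Draw a fresh direction $v$. Split every leaf at the median of $v\cdot x$ over its own data.

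A split that would leave one side without data is skipped. A round thus reads two directions and adds at most two levels.

Given the data in $A_0$, the noisy hyperplanes of a run are i.i.d., and each is applied to every leaf. Two data points separated by any of them end up in different leaves. The median splits only refine the partition further, and we will not need them to be balanced. In particular, repeated data points cause no difficulty.

### 5.2. Decrease rates from convexity

**Theorem 10.** *There is an absolute constant $c\ge1$ with the following property. Suppose the data in $A_0$ have doubling dimension at most $d$, and draw $m\ge cd$ independent noisy hyperplanes. With probability at least $1/2$, every two data points of $A_0$ at distance greater than $\Delta_n(A_0)/2$ are separated by one of them.*

*Proof.* Let $S$ be the data in $A_0$, counted with multiplicity and scaled to have diameter $1$. After multiplication by $\sqrt D$, a noisy hyperplane has equation $g\cdot z=t$. Here $g$ is a standard Gaussian vector, $M$ is the median of $g\cdot S$, and given $g$, the threshold $t$ is uniform on $[M-6,M+6]$. For $z\in\mathbb R^D$ put
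$$F(z)=\sum_{i=1}^m|g_i\cdot z-t_i|,\qquad Z(z)=F(z)-\mathbb EF(z).$$
For $x,y\in S$, let
$$\Psi(x,y)=F(x)+F(y)-2F\big(\tfrac{x+y}2\big).$$
If no hyperplane separates $x$ from $y$, then $F$ is affine on the segment between them, and $\Psi(x,y)=0$.

*The mean of $\Psi$.* Write $a=g\cdot x$ and $b=g\cdot y$. One hyperplane contributes $|a-t|+|b-t|-|a+b-2t|$ to $\Psi(x,y)$. As a function of $t$, this is a nonnegative tent over the interval between $a$ and $b$, with area $(a-b)^2/2$. On the event $E=\{a,b\in[M-6,M+6]\}$, its average over $t$ is therefore $(a-b)^2/24$.

At least half of the points $z\in S$ satisfy $|g\cdot(z-x)|\ge|M-a|$. Hence
$$\mathbb E(M-a)^2\le\frac2{|S|}\sum_{z\in S}\|z-x\|^2\le2,$$
and likewise for $b$. Markov's inequality gives $\Pr(E^c)\le4/36=1/9$. Since $\mathbb E(a-b)^4=3\|x-y\|^4$, Cauchy–Schwarz gives $\mathbb E[(a-b)^2\mathbf 1_{E^c}]\le\|x-y\|^2/\sqrt3$. Therefore
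$$\mathbb E\Psi(x,y)\ge\frac m{24}\Big(1-\frac1{\sqrt3}\Big)\|x-y\|^2\ge\frac m{60}\|x-y\|^2.\tag{3}$$

*The fluctuations of $F$.* For $z,z'\in\mathbb R^D$, let $\xi=|g\cdot z-t|-|g\cdot z'-t|$ and let $\xi'$ be an independent copy. By Jensen's inequality, symmetry, convexity of $\cosh$, and the bound $|\xi|\le|g\cdot(z-z')|$,
$$\mathbb Ee^{\theta(\xi-\mathbb E\xi)}\le\mathbb E\cosh\big(\theta(\xi-\xi')\big)\le\mathbb E\cosh(2\theta\xi)\le e^{2\theta^2\|z-z'\|^2}.$$
So $Z(z)-Z(z')$ meets the hypothesis of the maximal inequality with $\sigma=2\sqrt m\,\|z-z'\|$.

Let $T\supset S$ be the set of midpoints of pairs from $S$, and fix $x_0\in S$. By the doubling property, $S$ is covered by at most $2^{dj}$ balls of radius $2^{-j}$. Taking midpoints of their centers, we cover $T$ by at most $4^{dj}$ such balls. For $z\in T$, let $z_j$ be the center of one that contains $z$, with $z_0=x_0$. Since $Z$ is continuous,
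$$Z(z)-Z(x_0)=\sum_{j\ge1}\big(Z(z_j)-Z(z_{j-1})\big).$$
As $z$ varies, there are at most $16^{dj}/2$ pairs $(z_j,z_{j-1})$, each at distance at most $3\cdot2^{-j}$. Thus $\Omega=\max_{z\in T}|Z(z)-Z(x_0)|$ satisfies
$$\mathbb E\,\Omega\le\sum_{j\ge1}6\sqrt m\,2^{-j}\sqrt{2dj\ln16}\le20\sqrt{md}.$$

*Conclusion.* With probability at least $1/2$, we have $\Omega\le40\sqrt{md}$. By (3), every unseparated pair $x,y\in S$ then satisfies
$$\frac m{60}\|x-y\|^2\le\mathbb E\Psi(x,y)-\Psi(x,y)\le4\Omega\le160\sqrt{md}.$$
For $c=38400^2$, this forces $\|x-y\|\le1/2$. □

**Corollary 11.** *Let $\mathcal X$ have doubling dimension at most $d$, and fix the sample.*

*(i) With probability at least $1-\delta/3$, the rate $k=2\lceil cd\rceil$ is attained.*

*(ii) With probability at least $1-\delta/30$, the algorithm reads at most $Q=6nr^2\lceil c\log n\rceil$ directions.*

*Proof.* A call on a cell of zero data diameter does nothing. Every other call turns a leaf into an internal node. All leaves contain data, so there are fewer than $n$ such calls. We bound the failure probability of each one conditionally on the past.

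(i) By Theorem 10, a run ends within $\lceil cd\rceil$ rounds with probability at least $1/2$. So a call returns a tree deeper than $2\lceil cd\rceil$ with probability at most $2^{-r}\le\delta/(3n)$. Sum over the calls.

(ii) The data in any cell have doubling dimension at most $\log n$. Apply Theorem 10 to $3r$ successive blocks of $\lceil c\log n\rceil$ noisy hyperplanes. A run outlasts all these blocks with probability at most $2^{-3r}$. Since $r\ge4$, the probability that any run does so is at most
$$nr\,2^{-3r}\le(\delta/3)\,r\,4^{-r}\le\delta/30.$$
Otherwise, each of the at most $nr$ runs reads at most $6r\lceil c\log n\rceil$ directions. □

Part (i) is Theorem 3(a). Together with Lemmas 8 and 9, it completes the proof of the theorem.

## 6. Extensions

The dimension of $\mathcal X$ enters only through Corollary 11(i). Parts (b) and (c) therefore hold for every bounded input space, with the rate $k$ that is observed while the tree is built.

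Theorem 10 bounds the depth of a run because all its leaves share the same noisy hyperplanes. It does not remove the factor $\log d$ for the trees of [DF08], in which each cell draws its own. Our constant $c$ is also very large, so the gain over $d\log d$ is only in order of growth. The argument does not reach the optimal exponent $2/(2+d)$ that [KD12] asks about.
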